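\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sgn}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\Sn}{S_{\mathrm{near}}}
\newcommand{\Sf}{S_{\mathrm{far}}}

\begin{document}

\title{Tight Computational Hardness of Private Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a polynomial-time differentially private (DP) coreset can approximate clustering costs in the $\ell_\infty$-metric. Ghazi et al.\ (2026) showed that, if one-way functions exist, a factor $1\pm\alpha$ is unattainable for $3$-means for some small unspecified constant $\alpha$.

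Under the same assumption, we prove that for every fixed $k\ge1$ the threshold for the distortion of a weighted coreset is exactly $9$ for $k$-means, $3$ for $k$-median, and $3^z$ for $z$th powers of distances. No polynomial-time $(\eps,o(1/n))$-DP algorithm achieves a smaller constant, even for a single center, and an efficient $\eps$-DP algorithm achieves every larger one. For the unweighted $k$-means coresets of Ghazi et al., we rule out every $\alpha<4/5$ for all $k$, and every $\alpha<3$ for a large enough constant $k$. The constant $3$ is also optimal. Finally, we extend their Euclidean lower bound to two centers, to $k$-median, and to every $\ell_p$-metric.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06,DKMMN06} limits how much the output of an algorithm can depend on any one of its $n$ input records. Each private analysis of a dataset spends part of a privacy budget, so it is attractive to publish one private summary on which all later analyses can be run.

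For clustering, the natural summary is a \emph{coreset}: a set of points on which every choice of $k$ centers has roughly the same cost as on the input. The cost of a point is the $z$th power of its distance to the nearest center, with $z=1$ for $k$-median and $z=2$ for $k$-means. The \emph{distortion} of a coreset is the ratio between the largest and the smallest factor by which it changes a cost, ignoring a small additive error $\beta$ (Definition~\ref{def:coreset}). A $(1\pm\alpha)$-approximation thus has distortion $(1+\alpha)/(1-\alpha)$.

Feldman et al.~\cite{FFKN09} constructed private coresets with distortion arbitrarily close to one, in time exponential in the dimension $d$. Ghazi, Guzm\'an, Kamath, Knop, Kumar and Manurangsi~\cite{GGKKKM26} proved that polynomial time does not suffice if one-way functions exist. Their result concerns $3$-means. It excludes some constant $\alpha>0$ in the $\ell_\infty$-metric, and some $\alpha=\Theta(1/d^2)$ in the Euclidean metric. The constant is a small multiple of the gap in the PCP theorem, so the result is compatible with efficient coresets that are accurate to within ten percent. They also asked whether hardness holds for $k=2$, for $k$-median, and in other metrics. This leads to the following question.
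\begin{quote}\centering\slshape
What is the smallest distortion that a polynomial-time DP coreset can achieve,\\
and how many centers does it take for the problem to become hard?
\end{quote}

\subsection{Our Contributions}

We answer both parts for the $\ell_\infty$-metric and every fixed $k$. All of our lower bounds assume only that one-way functions exist.

\begin{itemize}
\item \textbf{\boldmath Hardness in the $\ell_\infty$-metric.} No polynomial-time DP algorithm achieves a constant distortion below $3^z$, even for $k=1$ and with constant additive error (Theorem~\ref{thm:linf}). The coreset may use arbitrary nonnegative weights and arbitrary points of $\R^d$. For $k$-means in the notation of~\cite{GGKKKM26}, this excludes all $\alpha,\beta$ with $5\alpha+4\beta<4$.

\item \textbf{A matching algorithm.} For all fixed $k,z$ and $\eta>0$, an $\eps$-DP algorithm achieves distortion $3^z+\eta$ with additive error $\tilde O(d/(\eps n))$, in near-linear time when $n\ge d$ (Theorem~\ref{thm:alg}).

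\item \textbf{The threshold for unweighted coresets.} In~\cite{GGKKKM26} a coreset is an unweighted dataset in the unit ball, so its costs cannot be rescaled. In this model every $\alpha<2^z-1$ is hard for a large enough constant $k$ (Theorem~\ref{thm:unweighted}), and every $\alpha>2^z-1$ is achievable for every constant $k$ (Theorem~\ref{thm:alg}).

\item \textbf{\boldmath Hardness in the Euclidean and other $\ell_p$-metrics.} For every finite $p\ge1$, every $z\ge1$ and every constant $\zeta>0$, the problem is hard for $k=2$ and $\alpha=\beta=d^{-\zeta}$ (Theorem~\ref{thm:lp}).
\end{itemize}

With one center the objective is convex and Lipschitz, so a near-optimal center can be found privately in polynomial time~\cite{BST14}. Theorem~\ref{thm:linf} therefore separates private coresets from private clustering.

\subsection{Technical Overview}

\paragraph{Hardness.} Like~\cite{GGKKKM26}, we start from the construction of Ullman and Vadhan~\cite{UV20}: given many satisfying assignments of a 3-CNF formula, an efficient DP algorithm cannot produce even one nearly satisfying assignment.

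We encode an assignment as the indicator vector of a set $Z$ of coordinates. For another set $S$, consider the center that equals $-1/2$ on $S$ and $1/2$ elsewhere. Its distance to the record is $3/2$ if $S$ meets $Z$, and $1/2$ otherwise. One center can thus evaluate a disjunction of unbounded width, with a gap of $3$.

The coordinates are the local satisfying assignments of $t$-tuples of clauses, and $Z$ consists of the restrictions of the given assignment. We use two random sets. The set $\Sf$ contains all local assignments of a random tuple, so it meets every record. The set $\Sn$ contains the local assignments that agree with one of a few random guesses, so it rarely meets a given record. The main step shows that any set that meets $\Sf$ noticeably more often than $\Sn$ can be decoded into a nearly satisfying assignment. Coreset points need not be Boolean, so we apply this to all of their level sets. If no level set decodes, the coreset gives the ``near'' centers essentially as much cost as the ``far'' ones, whereas the true costs differ by a factor close to $3^z$.

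\paragraph{Algorithm.} We partition the records into cells and replace each cell by a random corner of a box. Each cell has a scale $s$, and the average of $s^z$ is essentially at most the optimal clustering cost. A record may be as far as $3s$ from its replacement, which is too far for the triangle inequality to give the right constant. However, for any fixed center, their \emph{distances to that center} differ by at most $s$ with high probability. Adding an offset to all costs then gives distortion $3^z+\eta$.

\subsection{Related Work}

The closest work is~\cite{GGKKKM26}, and our Theorem~\ref{thm:unweighted} amplifies its clause gadget. Signatures were first used to prove hardness of synthetic data by Dwork et al.~\cite{DNRRV09}, and were combined with PCPs in~\cite{UV20}. On the algorithmic side, private Euclidean coresets appear in~\cite{FFKN09,KS18,GKM20}. Recent streaming algorithms~\cite{EMZ23,CDG26} construct Euclidean \emph{semi-coresets}, which allow a further error proportional to the optimal cost. Without privacy, finding good centers in $\ell_\infty$ is NP-hard within any factor below $2$ for $k$-median and below $4$ for $k$-means, for large constant $k$~\cite{CKL21}. That result does not yield hardness of coresets, since the input is its own coreset.

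We borrow several ideas. Our set system is modeled on reductions from label cover to red-blue set cover and related problems~\cite{CDKM00,DS04}. Its analysis looks at a few positions of a long tuple, as Feige and Kilian do~\cite{FK00}, and uses entropy in the style of Raz~\cite{Raz98}. We give a direct proof because we need an efficient decoder. The algorithm adapts Indyk's dichotomy between a coordinate cut and a dense box~\cite{Ind01}, peels off clusters as in~\cite{MP04}, and uses an offset as in~\cite{FSS20}.

\section{Preliminaries}

We write $\bone_S$ for the indicator vector of $S$ and $\bone_i$ for the $i$th unit vector. The function $\sign$ acts coordinatewise, with $\sign(0)=1$. Both $\log$ and the entropy $\ent$ are in base two. The parameters $k$, $z\ge1$ and $p$ are constants, on which asymptotic notation may depend.

\subsection{Differential Privacy}

Two datasets of size $n$ are \emph{neighbors} if they differ in one record.

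\begin{definition}[\cite{DMNS06,DKMMN06}]
An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\mathcal A(D)\in O]\le e^\eps\Pr[\mathcal A(D')\in O]+\delta$ for all neighbors $D,D'$ and all sets $O$ of outputs. It is \emph{$\eps$-DP} if this holds with $\delta=0$.
\end{definition}

We use three standard facts. Post-processing preserves DP. Privacy parameters add under adaptive composition. Adding Laplace noise of scale $1/\eps$ to a count is $\eps$-DP.

\subsection{Coreset Estimation}

Let $\bB_{p,d}$ be the unit ball of $\ell_p^d$. For a set $C$ of centers, put $\dist(x,C)=\min_{c\in C}\|x-c\|_p$ and $\cost_C(x)=\dist(x,C)^z$. We write $\cost_c$ when $C=\{c\}$. The cost of a dataset is the average cost of its records. The cost of a finite set $\tD$ with weights $w\ge0$ is $\sum_{\tx\in\tD}w(\tx)\,\cost_C(\tx)$.

\begin{definition}[Coresets]\label{def:coreset}
Let $D\in\bB_{p,d}^n$, and let $C$ range over all nonempty sets of at most $k$ points of $\bB_{p,d}$. A weighted set $\tD\subset\R^d$ is a \emph{weighted coreset with distortion $\rho$ and error $\beta$} if, for all $C$,
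\[
\cost_C(D)-\beta\le\cost_C(\tD)\le\rho\cdot\cost_C(D)+\beta .
\]
A dataset $\tD$ of points in $\bB_{p,d}$ is an \emph{unweighted $(\alpha,\beta)$-coreset} if, for all $C$,
\[
(1-\alpha)\cdot\cost_C(D)-\beta\le\cost_C(\tD)\le(1+\alpha)\cdot\cost_C(D)+\beta .
\]
\end{definition}

For $z=2$, the second notion is the one used in~\cite{GGKKKM26}. When $\alpha<1$, giving its points equal weights that sum to $1/(1-\alpha)$ produces a weighted coreset with distortion $(1+\alpha)/(1-\alpha)$ and error $\beta/(1-\alpha)$.

\begin{definition}[Efficient private estimator]\label{def:estimator}
An \emph{efficient private estimator} for a given kind of coreset is a polynomial-time algorithm with two properties. It is $(\eps,\delta(n))$-DP for some constant $\eps$ and some $\delta(n)=o(1/n)$. Moreover, for some integer constant $\nu\ge1$, it outputs such a coreset with probability at least $2/3$ on every input with $n\ge\nu d^\nu$.
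\end{definition}

\subsection{Private Solvers}

A \emph{formula} $\varphi$ is a 3-CNF with $m$ clauses, each on three distinct variables. Each of its $N\le3m$ variables occurs in some clause. Assignments lie in $\{\pm1\}^N$, and an assignment is \emph{$\gamma$-good} if it satisfies at least $\gamma m$ clauses.

\begin{definition}[Private solver]
A \emph{private $\gamma$-solver} is a polynomial-time algorithm that receives a formula $\varphi$ and $n=n(\varphi)$ satisfying assignments, where $m\le n(\varphi)\le m^{O(1)}+O(1)$ is computable in polynomial time. For each $\varphi$ it is $(\eps,\delta(n))$-DP with respect to the assignments, with $\eps$ constant and $\delta(n)=o(1/n)$. On every such input with $m$ large enough, it outputs a $\gamma$-good assignment with probability at least $2/3$.
\end{definition}

\begin{theorem}[Implicit in~\cite{UV20}]\label{thm:uv}
There is a constant $\gamma\in(0,1)$ such that, if one-way functions exist, there is no private $\gamma$-solver.
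\end{theorem}

Appendix~\ref{app:uv} derives this formulation. We fix this $\gamma$ from now on.

\section{\boldmath Hardness in the \texorpdfstring{$\ell_\infty$}{L-infinity}-metric}

\subsection{One Center}

Our main lower bound is the following.

\begin{theorem}\label{thm:linf}
Assume that one-way functions exist. Fix $k\ge1$, $z\ge1$, $1\le\rho<3^z$ and $0\le\beta<(3^z-\rho)/2^{z+1}$. In the $\ell_\infty$-metric, there is no efficient private estimator for weighted coresets with distortion $\rho$ and error $\beta$.

Consequently, there is none for unweighted $(\alpha,\beta)$-coresets for any constants $\alpha,\beta\ge0$ with $(3^z+1)\alpha+2^{z+1}\beta<3^z-1$.
\end{theorem}

The second statement follows from the first by the rescaling after Definition~\ref{def:coreset}. To prove the first, we build a set system, show how to decode sets that distinguish its two random tests (Claims~\ref{cl:decode} and~\ref{cl:sets}), and then pass from sets to real vectors (Claim~\ref{cl:points}).

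\begin{proof}[Proof of Theorem~\ref{thm:linf}]
Suppose that $\mathcal A$ is such an estimator. We construct a private $\gamma$-solver, using only the guarantee for single centers.

\paragraph{Parameters.} By the bound on $\beta$, there is a constant $\xi\in\{1/2,1/4,1/8,\dots\}$ with
\begin{equation}\label{eq:xi}
\rho\,2^{-z}(1+3^z\xi)+\beta<(3/2)^z-\beta-2\xi\bigl(\rho(3/2)^z+\beta\bigr).
\end{equation}
Let $T=\xi^{-1}\ln(1/\xi)$. Choose an integer $r\ge\log(1/\xi)$, and then an integer $t\ge r$, such that
\begin{equation}\label{eq:rt}
h_1:=\frac{\log(T/\xi)}{r}\quad\text{and}\quad h_2:=\frac{r+\log(1/\xi)}{t-r+1}
\quad\text{satisfy}\quad 3h_1+\sqrt{h_2}\le1-\gamma .
\end{equation}

\paragraph{The set system.} Let $\varphi$ be a satisfiable formula. Let $I$ consist of all pairs $(e,a)$, where $e\in[m]^t$ is a tuple of clauses and $a$ is an assignment to their variables that satisfies all of them. We use $I$ as the set of coordinates, so $m^t\le d=|I|\le(7m)^t$. A satisfying assignment $y$ defines the set
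\[
Z_y=\{(e,a)\in I: a\text{ is a restriction of }y\}.
\]
Let $\pi$ be the distribution of a uniformly random variable of a uniformly random clause. For $v\in[N]^r$ and $b\in\{\pm1\}^r$, let
\[
I_{v,b}=\{(e,a)\in I: a(v_j)\text{ is defined and equals }b_j\text{ for all }j\in[r]\}.
\]
We define two random subsets of $I$.
\begin{itemize}
\item $\Sf$ consists of all pairs whose first component is a uniformly random $e\in[m]^t$.
\item $\Sn$ is the union of $\xi2^r$ independent sets $I_{v,b}$, each with $v\sim\pi^r$ and an independent uniform $b$.
\end{itemize}
Given $v$, at most one $b$ makes $I_{v,b}$ meet $Z_y$, and at most one $b$ makes it contain a given coordinate. Hence, for every satisfying $y$ and every $i\in I$,
\begin{equation}\label{eq:complete}
\Pr[\Sf\cap Z_y\ne\emptyset]=1,\qquad \Pr[\Sn\cap Z_y\ne\emptyset]\le\xi,\qquad \Pr[i\in\Sn]\le\xi .
\end{equation}
For an arbitrary $Z\subseteq I$, define the lists $L_Z(v)=\{b: Z\cap I_{v,b}\ne\emptyset\}$. The first claim says that a set that covers many tuples and has short lists can be decoded.

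\begin{claim}\label{cl:decode}
There is a polynomial-time algorithm $\mathsf{Decode}(\varphi,Z)$ that returns a $\gamma$-good assignment whenever $\Pr[\Sf\cap Z\ne\emptyset]\ge\xi$ and $\E_{v\sim\pi^r}|L_Z(v)|\le T$.
\end{claim}

\begin{proof}
Call $e$ \emph{covered} if $Z$ contains a pair $(e,a_e)$, and fix one such $a_e$. At least $\xi m^t$ tuples are covered. Draw a covered $e$ uniformly and put $A=a_e$. Permute the entries of $e$ uniformly at random to obtain $E=(E_1,\dots,E_t)$. Independently for each $i$, let $V_i$ be a uniformly random variable of the clause $E_i$, and put $B_i=A(V_i)$.

The triples $(E_i,V_i,B_i)$ are exchangeable, and $E$ takes each value with probability at most $m^{-t}/\xi$. The law of $V_{\le r}$ is therefore pointwise at most $\pi^r/\xi$. Since $B_{\le r}\in L_Z(V_{\le r})$, Jensen's inequality gives
\[
\ent(B_{\le r}\mid V_{\le r})\le\log\E|L_Z(V_{\le r})|\le\log(T/\xi).
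\]
By the chain rule, $\ent(B_j\mid V_{\le r},B_{<j})\le h_1$ for some $j\le r$. Put $W=(V_{<r},B_{<j})$. Exchanging the indices $j$ and $r$ yields
\begin{equation}\label{eq:predict}
\ent(B_r\mid V_r,W)\le h_1 .
\end{equation}

Next we show that $E_r$ is nearly uniform given $W$. We have
\begin{align*}
(t-r+1)\,\ent(E_r\mid W)&\ge\ent(E_{\ge r}\mid W)\\
&\ge\ent(E_{\ge r}\mid V_{<r})-r\\
&\ge\ent(E_{\ge r}\mid E_{<r})-r\\
&\ge(t-r+1)\log m-\log(1/\xi)-r .
\end{align*}
The first line uses subadditivity and exchangeability, as $W$ involves only indices below $r$. The second holds because $B_{<j}$ has fewer than $r$ bits. The third holds because $V_{<r}$ and $E_{\ge r}$ are independent given $E_{<r}$. The last uses $\ent(E)\ge t\log m-\log(1/\xi)$. Thus $\log m-\ent(E_r\mid W)\le h_2$. By Pinsker's inequality, $(W,E_r)$ is within total variation distance $\sqrt{h_2}$ of $(W,E^*)$, where $E^*$ is an independent uniform clause.

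For each value $w$ of $W$, define an assignment $y^w$ by letting $y^w(v)$ be a most likely value of $B_r$ given $W=w$ and $V_r=v$. If this event has probability zero, set $y^w(v)=1$. The probability of the less likely value of a bit is at most its entropy, so~\eqref{eq:predict} gives $\Pr[y^W(V_r)\ne B_r]\le h_1$.

If $y^W$ falsifies $E_r$, then it differs from $A$ on one of the three variables of $E_r$. Given $(A,E,W)$, the variable $V_r$ is uniform among these three. So $y^W$ falsifies $E_r$ with probability at most $3h_1$, and it falsifies $E^*$ with probability at most $3h_1+\sqrt{h_2}$. By~\eqref{eq:rt}, some $y^w$ is $\gamma$-good.

The sample space has at most $m^t\,t!\,3^t$ outcomes. The decoder enumerates them, computes $y^w$ for all $j$ and $w$, and returns the best assignment found. (If $Z=\emptyset$, it returns any assignment.)
\end{proof}

Call $Z$ \emph{decodable} if $\mathsf{Decode}(\varphi,Z)$ is $\gamma$-good.

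\begin{claim}\label{cl:sets}
If $Z$ is not decodable, then $\Pr[\Sn\cap Z\ne\emptyset]\ge\Pr[\Sf\cap Z\ne\emptyset]-\xi$.
\end{claim}

\begin{proof}
We may assume that the probability on the right is at least $\xi$. Then $\E|L_Z(v)|>T$ by Claim~\ref{cl:decode}. One random set $I_{v,b}$ meets $Z$ with probability $2^{-r}\,\E|L_Z(v)|$. Hence $\Sn$ misses $Z$ with probability at most $e^{-\xi T}=\xi$.
\end{proof}

For $S\subseteq I$, let $c(S)$ be the center that equals $-1/2$ on $S$ and $1/2$ outside $S$. The \emph{level sets} of $\tx\in\R^I$ are the sets $Z_\tau(\tx)=\{i:|\tx_i+1/2|>\tau\}$ for $\tau\ge0$. There are at most $d+1$ of them.

\begin{claim}\label{cl:points}
If no level set of $\tx\in\R^I$ is decodable, then
\[
\E\,\cost_{c(\Sn)}(\tx)\ge\E\,\cost_{c(\Sf)}(\tx)-\xi\bigl(\cost_{c(\emptyset)}(\tx)+\cost_{c(I)}(\tx)\bigr).
\]
\end{claim}

\begin{proof}
We first show that, for every $\tau\ge0$,
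\begin{equation}\label{eq:tail}
\Pr\bigl[\|\tx-c(\Sn)\|_\infty>\tau\bigr]\ge\Pr\bigl[\|\tx-c(\Sf)\|_\infty>\tau\bigr]-\xi .
\end{equation}
Suppose that some $i$ has $|\tx_i-1/2|>\tau$. The event on the left then holds whenever $i\notin\Sn$, which has probability at least $1-\xi$ by~\eqref{eq:complete}. If there is no such $i$, then $\|\tx-c(S)\|_\infty>\tau$ holds exactly when $S$ meets $Z_\tau(\tx)$, and Claim~\ref{cl:sets} applies.

Every distance $\|\tx-c(S)\|_\infty$ is at most $M=\max\{\|\tx-c(\emptyset)\|_\infty,\|\tx-c(I)\|_\infty\}$. Multiply~\eqref{eq:tail} by $z\tau^{z-1}$ and integrate over $[0,M]$. The loss is $\xi M^z$, which proves the claim.
\end{proof}

\paragraph{The solver.} Given $\varphi$ and $n=\nu d^\nu$ satisfying assignments $y_1,\dots,y_n$, proceed as follows.
\begin{itemize}
\item Form $D=(\bone_{Z_{y_1}},\dots,\bone_{Z_{y_n}})$ and compute $\tD=\mathcal A(D)$.
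\item Run $\mathsf{Decode}$ on every level set of every point of $\tD$.
\item Output the assignment that satisfies the most clauses.
\end{itemize}
This takes polynomial time. Each assignment determines one record of $D$, so the solver inherits the privacy of $\mathcal A$.

The distance from $\bone_{Z_y}$ to $c(S)$ is $3/2$ if $S$ meets $Z_y$, and $1/2$ otherwise. So $\cost_{c(S)}(D)\le(3/2)^z$ for all $S$, and~\eqref{eq:complete} gives
\[
\E\,\cost_{c(\Sf)}(D)=(3/2)^z,\qquad \E\,\cost_{c(\Sn)}(D)\le2^{-z}(1+3^z\xi).
\]
Suppose that $\tD$ is a valid coreset but the solver fails. Then Claim~\ref{cl:points} applies to all points of $\tD$. Summing it with their weights, we get
\begin{align*}
\rho\,2^{-z}(1+3^z\xi)+\beta&\ge\E\,\cost_{c(\Sn)}(\tD)\\
&\ge\E\,\cost_{c(\Sf)}(\tD)-\xi\bigl(\cost_{c(\emptyset)}(\tD)+\cost_{c(I)}(\tD)\bigr)\\
&\ge(3/2)^z-\beta-2\xi\bigl(\rho(3/2)^z+\beta\bigr),
\end{align*}
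contrary to~\eqref{eq:xi}. The solver therefore succeeds with probability at least $2/3$, which contradicts Theorem~\ref{thm:uv}.
\end{proof}

\subsection{Unweighted Coresets with More Centers}

For unweighted coresets and larger $k$, even the upper inequality in Definition~\ref{def:coreset} is hard to meet on its own.

\begin{theorem}\label{thm:unweighted}
Assume that one-way functions exist. Fix $z\ge1$ and $\alpha,\beta\ge0$ with $\alpha+2^z\beta<2^z-1$. For every large enough constant $k$, there is no efficient private estimator for unweighted $(\alpha,\beta)$-coresets in the $\ell_\infty$-metric.
\end{theorem}

\begin{proof}
Choose $t$ with $1-\gamma^t>(1+\alpha)2^{-z}+\beta$, and let $k\ge7^t$. Given an estimator, we build a solver with $n=\nu(3m)^\nu$. It runs the estimator on the records $y_1/2,\dots,y_n/2\in\R^N$, and outputs the best of the assignments $\sign(\tx)$ with $\tx\in\tD$.

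For $e\in[m]^t$, let $C_e$ have one center for each assignment $a$ to the variables of $e$ that satisfies its clauses. This center equals $a$ on those variables and $0$ elsewhere. Then $|C_e|\le7^t$, and every record is at distance $1/2$ from $C_e$. A valid coreset thus has $\cost_{C_e}(\tD)\le(1+\alpha)2^{-z}+\beta$ for all $e$.

If $\sign(\tx)$ falsifies a clause of $e$, then every $c\in C_e$ has a coordinate with $|c_i|=1$ and $c_i\tx_i\le0$, so $\cost_{C_e}(\tx)\ge1$. If no $\sign(\tx)$ is $\gamma$-good, averaging over a uniform $e$ gives $\E\,\cost_{C_e}(\tD)\ge1-\gamma^t$. Hence the solver succeeds whenever $\tD$ is valid, contradicting Theorem~\ref{thm:uv}.
\end{proof}

\section{\boldmath A Matching Algorithm in the \texorpdfstring{$\ell_\infty$}{L-infinity}-metric}

We now show that the constants $3^z$ and $2^z-1$ above are optimal.

\begin{theorem}\label{thm:alg}
Fix $k\ge1$, $z\ge1$ and $\eta>0$. For $\eps\in(0,1]$ and $n\ge2$, there are polynomial-time $\eps$-DP algorithms that, given $D\in\bB_{\infty,d}^n$, output the following with probability at least $9/10$, where $\beta=O(d\,\polylog(nd)/(\eps n))$:
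\begin{enumerate}
\item[(a)] a weighted coreset with distortion $3^z+\eta$ and error $\beta$;
\item[(b)] an unweighted $(2^z-1+\eta,\beta)$-coreset.
\end{enumerate}
The algorithm in (a) uses $O((n+d)d\,\polylog(nd))$ arithmetic operations. It outputs $O(d\log n)$ points of the unit ball and one further point of norm $O(1)$.
\end{theorem}

Let $q\ge4k$ be a large integer that depends only on $k,z,\eta$, and put $\theta=q^{-2}$. We first round all coordinates of all records to multiples of $1/n$. This changes each cost by $O(1/n)$, so we let $D$ denote the rounded dataset. Sets of records are counted with multiplicity.

\subsection{Cells}

\begin{definition}[Cell]
A \emph{cell of scale $s$} is a nonempty set $S$ of records together with vectors $a,b\in[-1,1]^d$ such that, for every $i\in[d]$:
\begin{enumerate}
\item[(C1)] $a_i-s\le x_i\le b_i+s$ for all $x\in S$;
\item[(C2)] for each $y\in\{a_i,b_i\}$, at most $\theta|S|$ records $x\in S$ have $|x_i-y|>s$.
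\end{enumerate}
Its \emph{random corner} $Y$ has $Y_i=a_i$ or $Y_i=b_i$, according to pairwise independent fair bits.
\end{definition}

We do not require $a_i\le b_i$. For the $i$th bit we take the inner product modulo $2$ of the binary expansion of $i$ with a uniform seed in $\{0,1\}^{\lceil\log(d+1)\rceil}$. There are at most $2d$ seeds.

\begin{claim}\label{cl:corner}
Let $X$ be a uniform record of a cell of scale $s$, and let $Y$ be an independent random corner. For every set $C$ of at most $k$ centers,
\[
\E\,|\dist(X,C)-\dist(Y,C)|^z\le\kappa s^z,\qquad\text{where }\kappa=1+3^{z+1}k/q .
\]
\end{claim}

\begin{proof}
Fix one center $c$. We show that
\begin{equation}\label{eq:onecenter}
\Pr\Bigl[\bigl|\|X-c\|_\infty-\|Y-c\|_\infty\bigr|>s\Bigr]\le3/q .
\end{equation}
Condition on $Y$ and apply (C2) to a coordinate that attains $\|Y-c\|_\infty$. This gives $\|Y-c\|_\infty\le\|X-c\|_\infty+s$, except with probability $\theta$.

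For the other direction, let $F_i=\max\{|a_i-c_i|,|b_i-c_i|\}$, and let $G$ be the set of the $\min\{q,d\}$ coordinates with the largest $F_i$. By (C2), except with probability $q\theta$, all $i\in G$ have $|X_i-Y_i|\le s$, and hence $|X_i-c_i|\le\|Y-c\|_\infty+s$.

If $d>q$, we must also handle the coordinates outside $G$. For each $i\in G$, fix a value of the $i$th bit that makes $|Y_i-c_i|=F_i$. The number of these $q$ bits that take their fixed value has mean $q/2$ and variance $q/4$. By Chebyshev's inequality it is positive, except with probability $1/q$. In that case (C1) gives, for all $i\notin G$,
\[
|X_i-c_i|\le F_i+s\le\min_{j\in G}F_j+s\le\|Y-c\|_\infty+s .
\]
Since $\theta+q\theta+1/q\le3/q$, this proves~\eqref{eq:onecenter}.

By a union bound, $|\dist(X,C)-\dist(Y,C)|\le s$ except with probability $3k/q$. As $\theta<1/2$, (C2) gives for each $i$ a record whose $i$th coordinate is within $s$ of both $a_i$ and $b_i$. Thus $|a_i-b_i|\le2s$, and (C1) shows that $\|X-Y\|_\infty\le3s$ always. The expectation is therefore at most $s^z+(3k/q)(3s)^z$.
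\end{proof}

\subsection{Finding Cells Privately}

We use the parameters
\[
H=\frac{40}{\theta^2},\qquad J=\Bigl\lceil\frac{7\ln n}{\theta}\Bigr\rceil+3,\qquad K=\bigl\lceil(12/\theta)^H\ln(20J)\bigr\rceil,\qquad \eps_0=\frac{\eps}{J(1+3KH)},
\]
\[
\ell=2d\lceil\log(2n+1)\rceil,\qquad \Lambda=\frac{\ell}{\eps_0}\ln\frac{20\,\ell\eps}{\eps_0}.
\]
Note that $4d/\eps_0\le\Lambda=O(d\,\polylog(nd)/\eps)$. A \emph{noisy count} is a count plus fresh Laplace noise of scale $\ell/\eps_0$.

\paragraph{Main loop.} Start with $R=D$ and $s=1/n$. Perform at most $J$ rounds of the following.
\begin{itemize}
\item Take a noisy count $\hat r$ of $R$ and put $u=\theta^2\hat r/20$. If $u<\Lambda$, stop.
\item Run up to $K$ trials, ending at the first success. If a trial succeeds with a set $S$, keep its result and remove $S$ from $R$. If all trials fail, multiply $s$ by $1+\theta$.
\end{itemize}

\paragraph{A trial.} Start with $P=R$ and repeat the following three steps. The trial fails if it has not succeeded after $H$ repetitions.
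\begin{enumerate}
\item For each $i$, run a binary search over multiples of $1/n$, with initial endpoints $-1$ and $1+1/n$. At a value $\tau$, take a noisy count of $\{x\in P:x_i<\tau\}$. Move the lower endpoint to $\tau$ if this count is at most $2u$, and move the upper endpoint to $\tau$ otherwise. Let $L_i$ be the final lower endpoint. Obtain $-U_i$ in the same way from the values $-x_i$.

\item Let $S$ be the set of records of $P$ that satisfy all $2d$ inequalities
\begin{equation}\label{eq:box}
x_i\le L_i+2s,\qquad x_i\ge U_i-2s\qquad(i\in[d]).
\end{equation}
Take a noisy count $\hat w$ of $S$. If $\hat w\ge\theta\hat r/2$, the trial \emph{succeeds}. Its result is $(S,a,b,s,\hat w)$, where $a_i$ and $b_i$ are $U_i-s$ and $L_i+s$, truncated to $[-1,1]$.

\item Otherwise, assign each record of $P\setminus S$ to the first inequality in~\eqref{eq:box} that it violates. Draw one inequality, with probability proportional to $2/\eps_0$ plus the number of records assigned to it. If it is $x_i\le L_i+2s$, delete from $P$ all records with $x_i\le L_i$. If it is $x_i\ge U_i-2s$, delete all records with $x_i\ge U_i$.
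\end{enumerate}

\begin{claim}\label{cl:privacy}
The transcript of all noisy counts and draws is $\eps$-DP. It determines $(a,b,s,\hat w)$ for each successful trial.
\end{claim}

\begin{proof}
Given the transcript so far, whether a record belongs to $R$, $P$ or $S$ depends only on that record. So every count has sensitivity one. Each count of $R$, each Step~1 and each Step~2 uses at most $\ell$ noisy counts, and is therefore $\eps_0$-DP.

In Step~3, replacing a record changes each weight, and also the total weight, by at most one. Every weight is at least $2/\eps_0$. Each probability thus changes by a factor of at most $(1+\eps_0/2)^2\le e^{\eps_0}$. There are at most $J(1+3KH)$ steps in all, and composition finishes the proof.
\end{proof}

\begin{claim}\label{cl:find}
With probability at least $9/10$, all noisy counts have error at most $\Lambda$ and the following hold.
\begin{enumerate}
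\item[(i)] Each successful trial yields a cell of scale $s$ with $|S|\ge\theta|R|/5$.
\item[(ii)] Whenever $s$ is about to increase, every ball of radius $s$ contains at most $2\theta|R|$ records of $R$.
\item[(iii)] All scales are at most $2$, and only $O(\Lambda)$ records belong to no cell.
\end{enumerate}
\end{claim}

\begin{proof}
Sample in advance the $\ell\eps/\eps_0$ Laplace variables that might be used. With probability at least $19/20$, all have magnitude at most $\Lambda$. Fix such values, so that only the draws in Step~3 remain random.

In a round that does not stop, we have $\Lambda\le u\le\hat r/20$, and hence $\hat r/2\le|R|\le2\hat r$. The binary search guarantees
\begin{equation}\label{eq:quantile}
|\{x\in P:x_i<L_i\}|\le3u,\qquad\text{and}\qquad |\{x\in P:x_i\le L_i\}|>u\ \text{ if }L_i<1 .
\end{equation}
The symmetric statements hold for $U_i$.

(i) On success, $|S|\ge\theta\hat r/2-u\ge0.45\,\theta\hat r$. This gives $|S|\ge\theta|R|/5$ and $3u\le\theta|S|$. Before truncation, (C1) is the same as~\eqref{eq:box}. A record of $S$ has $|x_i-(L_i+s)|>s$ only if $x_i<L_i$. So~\eqref{eq:quantile} gives (C2) for $b_i$, and the case of $a_i$ is symmetric. Truncation preserves both properties because the records lie in $[-1,1]^d$.

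(ii) Suppose that a ball of radius $s$ contains a set $Q\subseteq R$ of at least $\theta\hat r$ records. Call a draw \emph{good} if some record of $Q$ violates the drawn inequality. If a trial reaches Step~3 with $Q\subseteq P$, then $|S|<\theta\hat r/2+u$, so $|Q\setminus S|\ge\theta\hat r/4$. The total weight is at most $|R|+4d/\eps_0\le3\hat r$. The draw is therefore good with probability at least $\theta/12$.

Consider a good draw, say of $x_i\le L_i+2s$. Some record of $Q$ has $x_i>L_i+2s$, so $L_i<1$. Since $Q$ has diameter at most $2s$, all its records have $x_i>L_i$. The deletion thus keeps $Q$ inside $P$, and by~\eqref{eq:quantile} it removes more than $u$ records. As $Hu=2\hat r\ge|R|$, a trial cannot make $H$ good draws. Hence each trial succeeds with probability at least $(\theta/12)^H$, and all $K$ trials fail with probability at most $1/(20J)$. A union bound over the rounds, together with $\theta\hat r\le2\theta|R|$, gives (ii) except with probability $1/20$.

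(iii) Once $s\ge1$, the ball around the origin contains all of $R$, so by (ii) the scale no longer increases. Thus $s\le2$, and at most $2\theta^{-1}\ln n+1$ rounds increase it. By (i), at most $5\theta^{-1}\ln n+1$ rounds produce a cell. By the choice of $J$, the loop ends at the test $u<\Lambda$. At that time $|R|\le\hat r+\Lambda\le21\Lambda/\theta^2$.
\end{proof}

The next claim compares the scales with the cost of an arbitrary solution.

\begin{claim}\label{cl:scales}
On the event of Claim~\ref{cl:find}, every set $C$ of at most $k$ centers satisfies
\[
\frac1n\sum_{\mathrm{cells}}|S|\,s^z\le\frac{(1+\theta)^z}{1-2k\theta}\,\cost_C(D)+n^{-z}.
\]
\end{claim}

\begin{proof}
Let $n_\tau$ be the number of records in cells of scale greater than $\tau$. Suppose that $\tau\ge1/n$ and $n_\tau>0$. Then in some round the scale increased from a value $s$ with $s\le\tau<(1+\theta)s$. All $n_\tau$ records were still in $R$ at that time. By (ii), at least $(1-2k\theta)|R|$ records of $R$ had $\dist(x,C)>s$. Therefore
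\[
(1-2k\theta)\,n_\tau\le\bigl|\{x\in D:(1+\theta)\,\dist(x,C)>\tau\}\bigr| .
\]
Integrate against $z\tau^{z-1}\,d\tau$, using $n_\tau\le n$ for $\tau<1/n$.
\end{proof}

\subsection{From Cells to Coresets}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Run the main loop. Both outputs below depend only on the transcript, so they are $\eps$-DP by Claim~\ref{cl:privacy}. Assume the event of Claim~\ref{cl:find}. For any set $C$ of at most $k$ centers in the unit ball, define
\[
f=\frac1n\sum_{\mathrm{cells}}\sum_{x\in S}\cost_C(x),\qquad
h=\frac1n\sum_{\mathrm{cells}}|S|\,\E\,\cost_C(Y),\qquad
\Delta=\frac\kappa n\sum_{\mathrm{cells}}|S|\,s^z .
\]
Put $\beta_0=J\Lambda/n$. Claims~\ref{cl:find} and~\ref{cl:scales} give
\begin{equation}\label{eq:fdelta}
\cost_C(D)-O(\beta_0)\le f\le\cost_C(D),\qquad \Delta\le(1+O_{k,z}(1/q))\,\cost_C(D)+O(\beta_0).
\end{equation}
Claim~\ref{cl:corner} and Minkowski's inequality give $|f^{1/z}-h^{1/z}|\le\Delta^{1/z}$. Apply the convexity of $\tau\mapsto\tau^z$, first with weights $(2/3,1/3)$ and then with weights $(1/2,1/2)$. We obtain
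\begin{equation}\label{eq:convex}
f\le(3/2)^{z-1}h+3^{z-1}\Delta,\qquad h\le2^{z-1}(f+\Delta).
\end{equation}
Define $\hat h$ and $\hat\Delta$ by replacing each $|S|$ with $\hat w$. There are at most $J$ cells, so these differ from $h$ and $\Delta$ by $O(\beta_0)$.

(a) For each cell, output its corner distribution with total weight $(3/2)^{z-1}\hat w/n$. To realize the offset, add the point $q\bone_1$ with weight $3^{z-1}\hat\Delta/(q-1)^z$. Its distance to $C$ lies in $[q-1,q+1]$. Hence, for some $1\le\chi\le1+O_z(1/q)$,
\[
\cost_C(\tD)=(3/2)^{z-1}h+3^{z-1}\chi\Delta\pm O(\beta_0).
\]
By~\eqref{eq:fdelta} and~\eqref{eq:convex}, this is at least $\cost_C(D)-O(\beta_0)$, and at most
\[
3^{z-1}(f+\Delta+\chi\Delta)+O(\beta_0)\le(3^z+O_{k,z}(1/q))\,\cost_C(D)+O(\beta_0).
\]
Taking $q$ large gives distortion $3^z+\eta$. The algorithm performs $O(JKH)$ steps of $O(nd\log n)$ operations each, and writes at most $2dJ+1$ points.

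(b) For each cell and each seed, output $\lceil\hat w\rceil$ copies of the corresponding corner. If there are no cells, output the origin; in that case $\beta_0=\Omega(1)$ and there is nothing to prove. We have $\sum\lceil\hat w\rceil=n(1\pm O(\beta_0))$, and every point has cost at most $2^z$. So the average cost of the output is $h\pm O(\beta_0)$. By~\eqref{eq:fdelta} and~\eqref{eq:convex}, it is at most $(2^z+\eta)\,\cost_C(D)+O(\beta_0)$ for large $q$. The lower inequality in Definition~\ref{def:coreset} holds trivially, since $2^z-1+\eta>1$.
\end{proof}

\section{\boldmath Hardness in the Euclidean and Other \texorpdfstring{$\ell_p$}{Lp}-metrics}

The Euclidean $1$-means cost depends only on the mean and the average squared norm, and both are easy to release privately. We show that two centers already make the problem hard.

\begin{theorem}\label{thm:lp}
Assume that one-way functions exist. Fix $p\in[1,\infty)$, $z\ge1$, $k\ge2$ and $\zeta>0$. In the $\ell_p$-metric, there is no efficient private estimator for unweighted $(d^{-\zeta},d^{-\zeta})$-coresets.
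\end{theorem}

The proof builds a linear combination of two-center costs that is nonnegative everywhere, zero on the input, and bounded away from zero wherever the signs violate the formula. This replaces the sum-of-squares identities of~\cite{GGKKKM26}, which are specific to $k$-means. The arbitrary exponent $\zeta$ then comes from padding the dimension.

\begin{proof}
Given an estimator and a large formula $\varphi$, let $\kappa=1/(N+2)$ and $d=m^K$, where $K\ge2$ is an integer with $K\zeta>1+\max\{p,z\}$. The solver takes $n=\nu d^\nu$ assignments and maps each assignment $y$ to the record $\kappa\cdot(y,1,1,0,\dots,0)\in\bB_{p,d}$. It runs the estimator and outputs the best assignment $\sign(\tx_1,\dots,\tx_N)$ with $\tx\in\tD$.

Let $\mathcal W$ contain $\bone_{N+1}$, $\bone_{N+2}$ and, for each clause with variables $i_1,i_2,i_3$ and signs $s_1,s_2,s_3$, the vector
\[
s_1\bone_{i_1}+s_2\bone_{i_2}+s_3\bone_{i_3}+\bone_{N+1}+\bone_{N+2}.
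\]
A sign vector has an odd inner product with each $w\in\mathcal W$. All these products are positive exactly when coordinates $N+1$ and $N+2$ equal $1$ and the first $N$ coordinates satisfy $\varphi$. For $w\in\mathcal W$ and $i\in[N+2]$, with $c^i=2\kappa\bone_i$, define
\begin{align*}
\Psi_w&=\cost_{\kappa w}-\cost_{\{\kappa w,-\kappa w\}},\\
\Psi_i&=\cost_{\{c^i,-c^i\}}+3\,\cost_{0}-2\,\cost_{\{0,c^i\}}-2\,\cost_{\{0,-c^i\}} .
\end{align*}
Clearly $\Psi_w\ge0$. A point $x$ is at least as far from $-\sign(x_i)c^i$ as it is from either $0$ or $\sign(x_i)c^i$. It follows that
\[
\Psi_i(x)=\bigl|\,\|x-\sign(x_i)c^i\|_p^z-\|x\|_p^z\,\bigr|\ge0 .
\]
Let $\Psi$ be the sum of all $\Psi_w$ and $\Psi_i$. Every record has $|x_i|=\kappa$ for $i\le N+2$ and is closer to $\kappa w$ than to $-\kappa w$. So $\Psi$ vanishes on every record.

\begin{claim}\label{cl:lp}
If $x\in\bB_{p,d}$ and $\sign(x_1,\dots,x_N)$ does not satisfy $\varphi$, then $\Psi(x)=\Omega(\kappa^{\max\{p,z\}})$.
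\end{claim}

\begin{proof}
If $A,B\in[0,2^p]$ and $A-B=\Omega(\kappa^p)$, then $A^{z/p}-B^{z/p}=\Omega(\kappa^{\max\{p,z\}})$. This follows from superadditivity when $z\ge p$, and from the mean value theorem when $z<p$. It therefore suffices to find, in one of the tests, a gap of $\Omega(\kappa^p)$ between $p$th powers of distances. Let $\mu\in(0,1)$ be a small constant depending on $p$.

Suppose first that $\bigl||x_i|-\kappa\bigr|\ge\mu\kappa$ for some $i\le N+2$. Then $\bigl||x_i|-2\kappa\bigr|$ and $|x_i|$ differ by at least $2\mu\kappa$, so their $p$th powers differ by at least $(2\mu\kappa)^p$. This is the required gap for $\Psi_i$.

Otherwise, choose $w\in\mathcal W$ with $\langle w,\sign(x)\rangle\le-1$. We have
\[
\|x-\kappa w\|_p^p-\|x+\kappa w\|_p^p=-\sum_i w_i\,\sign(x_i)\Bigl((|x_i|+\kappa)^p-\bigl||x_i|-\kappa\bigr|^p\Bigr).
\]
The sum has at most five nonzero terms, and in each of them the last factor is $(2^p\pm O_p(\mu))\kappa^p$. For small $\mu$ the right side is at least $\kappa^p$. This is the required gap for $\Psi_w$.
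\end{proof}

The function $\Psi$ is a combination of costs whose coefficients have total absolute value $O(m)$. A valid coreset changes each cost by at most $(2^z+1)d^{-\zeta}$. So some point $\tx$ of such a coreset has $\Psi(\tx)=O(m^{1-K\zeta})$. Since $\kappa\ge1/(3m+2)$, this is below the bound of Claim~\ref{cl:lp} for large $m$. The signs of $\tx$ then satisfy $\varphi$, and we have a private $\gamma$-solver, contradicting Theorem~\ref{thm:uv}.
\end{proof}

\section{Conclusion and Open Questions}

Assuming one-way functions, $3^z$ is the exact distortion threshold for efficient private weighted coresets in the $\ell_\infty$-metric, for every fixed number of centers. For unweighted coresets, the threshold for $\alpha$ tends to $2^z-1$ as the fixed number of centers grows.

The constants in our algorithm are exponential in a power of $k$, and we have not determined the threshold when $k$ is polynomial in $d$. For unweighted $k$-means coresets with a small $k$, such as $2$ or $3$, our results place the threshold for $\alpha$ between $4/5$ and $3$, and it would be interesting to find its value. We also do not know whether distortion $3^z+\eta$ can be achieved without the one point outside the unit ball. Finally, our result for finite $p$ concerns inverse-polynomial accuracy and makes no claim about constant $\alpha$.

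\appendix

\section{Hardness of Private Solvers}\label{app:uv}

We include the argument of~\cite{DNRRV09,UV20} in the form needed for Theorem~\ref{thm:uv}.

\subsection{Background}

\paragraph{Signatures~\cite{Rom90,Gol04}.} If one-way functions exist, there is a stateless signature scheme with the following security. A polynomial-time adversary that holds the verification key and can request signatures has only negligible probability of producing a valid signature on a message that it did not request.

\paragraph{PCPs with decoding~\cite{AS98,ALMSS98}, as used in~\cite{UV20}.} There are a constant $\gamma\in(0,1)$ and three polynomial-time algorithms. The first maps a circuit $\Gamma$ to a 3-CNF $\varphi$. The \emph{encoder} maps any input accepted by $\Gamma$ to a satisfying assignment of $\varphi$. The \emph{decoder} maps any $\gamma$-good assignment of $\varphi$ to an input accepted by $\Gamma$.

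We may assume that $\varphi$ is a formula in our sense. Drop tautologies and unused variables, and replace each clause on fewer than three variables by at most four clauses that use fresh variables in all sign patterns. This changes $1-\gamma$ only by a constant factor.

\subsection{The Argument}

\begin{proof}[Proof of Theorem~\ref{thm:uv}]
Suppose that a private $\gamma$-solver exists. Generate keys with security parameter $\lambda$. Let $\Gamma$ be the circuit that accepts valid message--signature pairs with $\lambda$-bit messages, and let $\varphi$ be the corresponding formula. Repeat its whole list of clauses until $m\ge\lambda$, and put $n=n(\varphi)$.

Sign $n$ independent uniform messages $\mu_1,\dots,\mu_n\in\{0,1\}^\lambda$, and encode the signed messages as satisfying assignments. Run the solver and decode its output. For large $\lambda$, this gives a validly signed message $\mu^*$ with probability at least $2/3$.

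By the security of the scheme, the probability that $\mu^*$ is validly signed and differs from all $\mu_i$ is negligible. Now fix the keys and an index $i$, and replace the $i$th assignment by an independently generated one. The output is then independent of $\mu_i$, so it decodes to $\mu_i$ with probability at most $2^{-\lambda}$. Applying DP to each pair of inputs in this coupling, we get $\Pr[\mu^*=\mu_i]\le e^\eps2^{-\lambda}+\delta(n)$ in the original experiment. Since $\lambda\le n\le\lambda^{O(1)}$ and $\delta(n)=o(1/n)$, the sum over $i$ is $o(1)$. The total probability of obtaining a validly signed message is thus $o(1)$, a contradiction.
\end{proof}

\end{document}
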